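\documentclass[12pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{booktabs}
\usepackage{indentfirst}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
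\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\td}{td}

\begin{document}

\title{Sharp Thresholds for Data Disclosure in Decentralized Convolutional Rank Regression with a Gaussian Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when the messages of decentralized convolutional rank regression determine the raw data. We consider the consensus ADMM of Li, Zhao and Yuan with the Gaussian kernel, fixed known tuning constants, exact arithmetic and nonzero iterates. Suppose that a node holds $n$ records and that its iterates keep a support of size $s\le n-3$. For almost every data set, once the number of rounds exceeds $(n-1)(s+1)/s$, the messages on its links determine its responses and selected covariates up to their order, a common shift and a common sign. Below this number, they determine no nonconstant polynomial in these centered data. The first statement extends to changing supports. If all $m$ nodes keep the same support and $n\ge 8(s+1)^2$, the messages of a single node determine the data of the whole network in the same sense, up to a graph automorphism. The threshold is then $m(n-1)(s+1)/s$ on every connected graph. Such disclosure occurs neither for least squares nor for the unsmoothed rank loss. The results concern identifiability and do not provide an efficient attack. Their proofs rest on an Ax--Schanuel inequality for the normal distribution function.
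\end{abstract}

\section{Introduction}

Hospitals, banks and public agencies often wish to fit a common regression model without handing over their records. Decentralized algorithms appear to make this possible: every site keeps its data and sends only its current estimate to a few neighbors. Whether the records remain private then depends on how much a long sequence of estimates says about them.

Consensus versions of the alternating direction method of multipliers (ADMM) have been developed for several robust sparse procedures, including median regression \citep{liu2022} and convoluted support vector machines \citep{chen2025}. Convolutional rank regression (CRR) smooths the pairwise Wilcoxon loss with a kernel. It was introduced by \citet{zhou2024}, and inference and distributed estimation were studied by \citet{cai2025} and \citet{zhang2026}. Recently, \citet{li2026} proposed decentralized CRR (DeCRR). They list privacy preservation among its advantages, because a node uses only its own data and the iterates of its neighbors. For least squares there is an exact statement behind such a claim: the messages depend on the records only through their Gram matrix, however long the algorithm runs. We determine how far a statement of this kind can hold for DeCRR.

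It is well known that gradients can leak training data. This was shown experimentally by \citet{zhu2019} and proved for suitably designed neural networks by \citet{wang2023}. In decentralized learning, an observer who sees all the neighbors of a node can compute its gradients \citep{pasquini2023}. Attacks on more distant nodes and on secure aggregation were given by \citet{elmrini2024} and \citet{yu2026}. In the other direction, \citet{yan2013} gave conditions on the topology that protect the subgradients in online learning, and \citet{sha2026} studied reconstruction through the Jacobian of the map from data to messages. For analytic systems with $r$ parameters, $2r+1$ generic experiments suffice for identification \citep{sontag2002}. None of these results decides whether an honest run of DeCRR has a unique preimage. A Jacobian gives only local information. Moreover, the points at which the gradient is evaluated cannot be treated as generic experiments, since the unknown data produce them.

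We settle the question for the Gaussian kernel, under fixed known tuning constants, exact arithmetic and nonzero iterates. The responses and $s$ covariates of $n$ records have $(n-1)(s+1)$ degrees of freedom after centering. If a node keeps a support of size $s\le n-3$, we show that for almost every data set these data are determined, up to the obvious symmetries, as soon as the node has sent \emph{one more} nonzero number than that. While it has sent fewer, no nonconstant polynomial in them is determined. If all nodes keep the same support and $n\ge8(s+1)^2$, the same count gives the time at which the messages of one node determine the data of all nodes. To our knowledge, these are the first sharp thresholds for global identification of raw data from an honest run of a decentralized algorithm.

The method is functional transcendence. We prove an analogue for the normal distribution function of the theorem of \citet{ax1971} on the exponential function, following his argument with differential forms; see also \citet{rosenlicht1976}, and \citet{blazquez2021} for a general framework. It implies that two data sets with too many common messages must have common residual differences. The idea of explaining excess solutions by a count of transcendence degrees comes from model theory \citep{hrushovski1993,zilber2002}. The pairwise form of the rank loss then allows us to pass from common residual differences to common records.

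Section 2 describes the algorithm and the observer. Section 3 states the results. Section 4 gives examples, and Section 5 concludes. The proofs are collected in the Appendix.

\section{Decentralized convolutional rank regression and its messages}

\subsection{Notation and definitions}

The network is a graph on the nodes $1,\dots,m$, and $\cN(l)$ is the set of neighbors of node $l$. Each node holds $n$ records, each consisting of a response and $p$ covariates. The rank loss depends only on differences of records, so we center the data within each node. Put $\HH=\{\bv\in\RR^n:\sum_i v_i=0\}$. The data of node $l$ form a matrix $\bZ_l=(\by_l,\bX_l)$ with $p+1$ columns in $\HH$. The whole data set $\bZ=(\bZ_1,\dots,\bZ_m)$ ranges over a vector space $\cZ$ of dimension $m(n-1)(p+1)$. Null sets refer to Lebesgue measure on $\cZ$. They have probability zero whenever the uncentered data have a joint density.

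For $\cS\subseteq\{1,\dots,p\}$, let $\bX_{l,\cS}$ consist of the columns in $\cS$, and put $\bZ_{l,\cS}=(\by_l,\bX_{l,\cS})$. Let $\Gamma$ be the group of matrices $\pm\mathbf P$, where $\mathbf P$ is an $n\times n$ permutation matrix. The class
\[
[\bZ_{l,\cS}]=\{\bR\bZ_{l,\cS}:\bR\in\Gamma\}
\]
is the unordered list of centered records, up to one common sign. The unit vectors of $\RR^n$ are $\be_1,\dots,\be_n$.

\subsection{Generalized consensus ADMM}

Let $l_h$ be the convolution of $|\cdot|$ with the $N(0,h^2)$ density. Its derivative is $\psi(u)=2\Phi(u/h)-1$, where $\Phi$ is the standard normal distribution function. With $\br=\by_l-\bX_l\bb$, the loss of node $l$ and its gradient are
\begin{equation}\label{eq:grad}
\begin{aligned}
f^{(l)}(\bb)&=\frac{2}{n(n-1)}\sum_{i<j}l_h(r_i-r_j),\\
\nabla f^{(l)}(\bb)&=-\frac{2}{n(n-1)}\sum_{i<j}\psi(r_i-r_j)\,\bX_l^\top(\be_i-\be_j).
\end{aligned}
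\end{equation}
Algorithm 1 of \citet{li2026} starts from $\bb_0^{(l)}=\mathbf p_0^{(l)}=\mathbf 0$. Writing $\bg_t^{(l)}=\nabla f^{(l)}(\bb_t^{(l)})$, it iterates
\begin{equation}\label{eq:admm}
\begin{aligned}
\mathbf p_{t+1}^{(l)}&=\mathbf p_t^{(l)}+\tau\sum_{k\in\cN(l)}\big(\bb_t^{(l)}-\bb_t^{(k)}\big),\\
\bb_{t+1}^{(l)}&=\omega_l\,\mathcal M_{\lambda}\Big\{\rho_l\bb_t^{(l)}-\bg_t^{(l)}-\mathbf p_{t+1}^{(l)}+\frac{\tau}{2}\sum_{k\in\cN(l)}\big(\bb_t^{(l)}+\bb_t^{(k)}\big)\Big\}.
\end{aligned}
\end{equation}
Here $\omega_l=1/(\rho_l+\tau|\cN(l)|)$, and $\mathcal M_\lambda$ is entrywise soft-thresholding at the level $\lambda$. Let $\cA_t^{(l)}$ be the support of $\bb_t^{(l)}$ and $\boldsymbol\varsigma_t^{(l)}$ its sign vector. On the coordinates in $\cA_{t+1}^{(l)}$, the recursion can be solved for the gradient:
\begin{equation}\label{eq:solve}
\bg_t^{(l)}=\rho_l\bb_t^{(l)}-\frac{\bb_{t+1}^{(l)}}{\omega_l}-\lambda\boldsymbol\varsigma_{t+1}^{(l)}
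+\tau\sum_{k\in\cN(l)}\Big\{\frac{\bb_t^{(l)}+\bb_t^{(k)}}{2}-\sum_{q=1}^{t}\big(\bb_q^{(l)}-\bb_q^{(k)}\big)\Big\}.
\end{equation}

\subsection{The observer}

The \emph{transcript} of a set $\mathcal O$ of nodes is the list of iterates $\bb_t^{(l)}$ with $l\in\mathcal O$ and $1\le t\le T$. The observer is passive, and all nodes follow \eqref{eq:admm}. We say that the transcript \emph{determines} a quantity on a measurable set $E\subseteq\cZ$ if, after a null set is removed from $E$, any two data sets in $E$ with the same transcript give the same value of that quantity. Replacing $\bZ_l$ by $\bR\bZ_l$ with $\bR\in\Gamma$ does not change the loss. Hence the classes $[\bZ_l]$ are the most that a transcript can determine.

\section{Theoretical properties}

This section gives the disclosure thresholds for one node and for the whole network. We use the following assumptions.

\begin{assumption}\label{as:graph}
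The graph is known, undirected, connected and without loops, and $m\ge2$.
\end{assumption}

\begin{assumption}\label{as:alg}
The kernel is Gaussian. The constants $h,\tau,\rho_1,\dots,\rho_m>0$ and $\lambda\ge0$ are known and do not depend on the data. The iterates are computed and observed exactly.
\end{assumption}

The Gaussian kernel is the one used in the experiments of \citet{li2026}. No regression model is assumed, and no condition on the step sizes is needed. We write $\cZ_T$ for the set of data such that none of the iterates $\bb_t^{(l)}$, $1\le l\le m$, $1\le t\le T$, is the zero vector.

We first consider an observer who sees the messages that one node sends and receives. This may be an eavesdropper on its links, the only neighbor of a leaf, or any participant in a complete graph.

\begin{theorem}[Disclosure of one node]\label{th:one}
Let Assumptions \ref{as:graph} and \ref{as:alg} hold. Fix a node $l$ and integers $0\le t_0<T$, and put
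\[
\cU=\bigcup_{t=t_0}^{T}\cA_t^{(l)},\qquad \cS=\bigcap_{t=\max(t_0,1)}^{T}\cA_t^{(l)}.
\]
Let $E$ be the set of data in $\cZ_T$ for which $|\cA_t^{(l)}|\le n-3$ for $t_0\le t\le T$ and
\begin{equation}\label{eq:count}
\sum_{t=t_0+1}^{T}|\cA_t^{(l)}|>(n-1)(|\cU|+1).
\end{equation}
Then the transcript of $\{l\}\cup\cN(l)$ determines $[\bZ_{l,\cS}]$ on $E$.
\end{theorem}

The left side of \eqref{eq:count} counts the nonzero numbers sent by the node, and the right side counts the unknowns involved. The supports may change in any way. The responses are disclosed even when $\cS$ is empty, and each covariate that stays selected is disclosed together with the responses to which it belongs. If the support is a fixed set of size $s$ from round $\max(t_0,1)$ onward, the condition is $T-t_0>(n-1)(s+1)/s$. It does not involve $p$, the bandwidth or the graph. The next theorem shows that the count cannot be improved.

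\begin{theorem}[No disclosure below the threshold]\label{th:none}
Let Assumptions \ref{as:graph} and \ref{as:alg} hold. Fix a node $l$ and a set $\cS$ of size $1\le s\le n-2$, and suppose that $Ts<(n-1)(s+1)$. Let $E\subseteq\cZ_T$ be any set of positive measure on which $\cA_t^{(l)}=\cS$ for $1\le t\le T$. Then no nonconstant polynomial in $\bZ_{l,\cS}$ is determined on $E$, even by the transcript of all nodes together with all data other than $\bZ_{l,\cS}$.
\end{theorem}

Thus exact disclosure is abrupt. Suppose that the support is fixed, that $s\le n-3$, and that $s$ does not divide $n-1$. After round $\lfloor(n-1)(s+1)/s\rfloor$, not even the sample variance of the responses is determined. One round later, the whole class $[\bZ_{l,\cS}]$ is determined.

One might hope that a node is protected when the observer is far away and sees only a mixture of many gradients. The following theorem shows that this only delays disclosure.

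\begin{theorem}[Disclosure of the network]\label{th:all}
Let Assumptions \ref{as:graph} and \ref{as:alg} hold. Fix a node $o$ and a set $\cS$ of size $s\ge1$, and let $n\ge8(s+1)^2$. Let $E$ be the set of data for which $\cA_t^{(l)}=\cS$ for all $l$ and $1\le t\le T$.
\begin{enumerate}[(a)]
\item If $Ts>m(n-1)(s+1)$, then on $E$ the transcript of $\{o\}$ determines the list $([\bZ_{1,\cS}],\dots,[\bZ_{m,\cS}])$ up to an automorphism of the graph that fixes $o$.
\item If $Ts<m(n-1)(s+1)$, it does not do so on any subset of $E$ of positive measure.
\end{enumerate}
\end{theorem}

The threshold is the same for a path and for a complete graph, and it has no term for the diameter. Every participant knows its own iterates, so part (a) applies to each of them.

\begin{remark}
If $\lambda=0$ and $p\le n-1$, then for almost every data set all iterates after the initial one have full support, by Lemma \ref{le:ind}(c) below. The conditions on equal supports then hold automatically with $s=p$. If $\lambda>0$, they are restrictions on the run, and we do not estimate their probability. In the case of equality, $Ts=(n-1)(s+1)$ or $Ts=m(n-1)(s+1)$, the theorems make no assertion.
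\end{remark}

All three theorems come from one inequality. We write $\td_{\KK}(\cdot)$ for the transcendence degree over a field $\KK$ of the field generated by the listed elements.

\begin{theorem}[Ax--Schanuel inequality for $\Phi$]\label{th:ax}
Let $\cF$ be a field of characteristic zero, $\Delta$ a set of derivations of $\cF$, and $\KK$ their common field of constants. For $k=1,\dots,K$, let $u_k,\phi_k\in\cF$ and $w_k\in\cF\setminus\{0\}$ satisfy
\[
\partial w_k=-u_kw_k\,\partial u_k,\qquad \partial\phi_k=w_k\,\partial u_k\qquad(\partial\in\Delta).
\]
Suppose that $u_k\notin\KK$ and that $u_k\neq\pm u_j$ for $k\ne j$. Then, for all $z_1,\dots,z_r\in\cF$,
\[
\td_{\KK}(z_1,\dots,z_r,u_1,\phi_1,\dots,u_K,\phi_K)\ \ge\ K+\operatorname{rank}\,(\partial z_i)_{\partial\in\Delta,\,i\le r}.
\]
\end{theorem}

We apply it to analytic functions $u$, taking $u_k=u/h$, $\phi_k=\psi(u)$ and $w_k=2\Phi'(u/h)$. It says, roughly, that the only functional relation between values of $\psi$ is $\psi(-u)=-\psi(u)$.

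\section{Examples}

\subsection{Effect of the sample size and the number of nodes}

Table \ref{tab:1} evaluates the thresholds for sample sizes used by \citet{li2026}, whose regression vector has three nonzero entries. The entries come from the formulas above and are not simulation results. For comparison, that paper allows up to 1000 iterations in its first comparison, although it tunes from the data and may stop earlier. When the total sample size $mn$ is fixed, adding nodes hastens the disclosure of each node and barely changes that of the network.

\begin{table}[ht]
\centering
\caption{First round at which the data are determined, for fixed tuning constants and a common support of size $s=3$ in all rounds.}
\label{tab:1}
\begin{tabular}{cccc}
\toprule
$m$ & $n$ & One node (Theorems \ref{th:one}, \ref{th:none}) & Network (Theorem \ref{th:all})\\
\midrule
10 & 150 & 199 & 1987\\
10 & 200 & 266 & 2654\\
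\midrule
5 & 840 & 1119 & 5594\\
10 & 420 & 559 & 5587\\
20 & 210 & 279 & 5574\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Effect of the loss}

If $l_h(u)$ is replaced by $u^2$, the loss depends only on $\bZ_l^\top\bZ_l$. Every orthogonal transformation of $\HH$ then preserves the whole run, so for $n\ge3$ the records are never determined. If $l_h(u)$ is replaced by $|u|$ and $\psi$ by the sign function, then for given covariates there are only finitely many transcripts of length $T$. The responses are again never determined. CRR approaches these two losses, after normalization, as $h\to\infty$ and $h\to0$. Yet the thresholds of Section 3 hold for every $h$ in between.

\subsection{Exceptional data}

The sets $\{0,1,4,10,12,17\}$ and $\{0,1,8,11,13,17\}$ have the same pairwise differences and are not congruent \citep{bloom1977}. Multiplying them by a nonzero vector of $\RR^{p+1}$ gives two inequivalent sets of six records with the same loss. Hence some data sets cannot be told apart by a run of any length.

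\section{Conclusion}

For DeCRR with the Gaussian kernel, under the conditions of Section 3, keeping the records local prevents their exact identification only until the transmitted numbers outnumber the unknowns. No choice of the fixed tuning constants or of the connected topology changes this count. A privacy guarantee for longer runs must therefore use something further, such as noise, limited precision, encryption or computational hardness. Our results give neither an efficient reconstruction algorithm nor a bound on the precision it would need, which may be very high. Likewise, Theorem \ref{th:none} does not exclude approximate inference. Quantitative versions, other kernels and tuning from the data remain open.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{th:ax}}

We work in the space $\Omega$ of K\"ahler differentials of $\cF$ over $\KK$ and in its exterior algebra. Elements of $\cF$ are algebraically independent over $\KK$ if and only if their differentials are linearly independent over $\cF$. Also, $da=0$ if and only if $a\in\KK$. Each $\partial\in\Delta$ gives a contraction $\iota_\partial$, with $\iota_\partial(da)=\partial a$, and a Lie derivative $L_\partial=d\iota_\partial+\iota_\partial d$, with $L_\partial(a\xi)=(\partial a)\xi+aL_\partial\xi$. We use the following fact:
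\begin{equation}\label{eq:res}
da/a+db=0\quad\Longrightarrow\quad a,b\in\KK.
\end{equation}
Indeed, if $a\notin\KK$, then $b$ is algebraic over $\KK(a)$. Its normalized trace is then a rational function of $a$ with derivative $-1/a$, which is impossible.

Put
\[
\eta_k=dw_k/w_k+u_k\,du_k,\qquad \xi_k=d\phi_k-w_k\,du_k-\phi_k\eta_k .
\]
Both forms are annihilated by every $\iota_\partial$, and $d\eta_k=0$, $d\xi_k=\eta_k\wedge\xi_k$. Hence $L_\partial\eta_k=L_\partial\xi_k=0$. By \eqref{eq:res}, $\eta_k\ne0$. Let $\theta_1,\dots,\theta_q$ be a basis of the span $H$ of the $\eta_k$, chosen among them. We claim that the $\xi_k$ are linearly independent modulo $H$.

Suppose not, and take a minimal dependent subfamily, indexed by a set $I$ that contains $1$, say. There is a unique relation $\sum_{k\in I}c_k\xi_k=\sum_jb_j\theta_j$ with $c_1=1$, and all $c_k$ are nonzero. Applying $L_\partial$ and using uniqueness shows that $c_k,b_j\in\KK$. Applying $d$ gives
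\begin{equation}\label{eq:wedge}
\sum_{k\in I}c_k\,\eta_k\wedge\xi_k=0 .
\end{equation}
Write $\eta_k=\sum_ja_{kj}\theta_j$, and multiply \eqref{eq:wedge} by the exterior product of all $\theta_i$ with $i\ne j$. This yields $\sum_{k\in I}c_ka_{kj}\xi_k\in H$. By uniqueness, $a_{kj}$ does not depend on $k\in I$. Thus $\eta_k=\eta_1$ for all $k\in I$. Now \eqref{eq:wedge} gives $\sum_{k\in I}c_k\xi_k=b\eta_1$, and applying $L_\partial$ shows that $b\in\KK$.

Write $u=u_1$. By \eqref{eq:res}, the elements $\gamma_k=w_k/w_1$ and $u_k^2-u^2$ lie in $\KK$ for $k\in I$. With $Y=(\sum_{k\in I}c_k\phi_k+b)/w_1$, the last relation becomes
\[
dY-uY\,du=\sum_{k\in I}c_k\gamma_k\,du_k=\sum_{k\in I}c_k\gamma_k\frac{u}{u_k}\,du .
\]
So $Y$ is algebraic over $\KK(u)$. For $k\ne1$ the constant $u_k^2-u^2$ is nonzero. Hence $u_k^2$ is not a square in $\KK(u)$, and $u/u_k$ has trace zero over $\KK(u)$. The normalized trace of $Y$ is therefore a rational solution of $dY/du-uY=1$. Such a solution has no finite pole, and no polynomial is a solution. This proves the claim.

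It follows that the $K$ forms $d\phi_k-w_k\,du_k$ are linearly independent. They lie in the span of the $dz_i$, $du_k$ and $d\phi_k$, whose dimension is the transcendence degree in question. They also lie in the kernel of the map $(\iota_\partial)_{\partial\in\Delta}$, whose rank on that span is at least $\operatorname{rank}(\partial z_i)$. \qed

\subsection{Algebraic independence along a run}

A \emph{pattern} is a choice of nonzero vectors $\boldsymbol\varsigma_t^{(l)}\in\{-1,0,1\}^p$ for all $l$ and $1\le t\le T$. The signs of the iterates divide $\cZ_T$ into finitely many Borel cells, one for each pattern. Fix a pattern. In \eqref{eq:admm}, replace each scalar thresholding by the branch that the pattern prescribes: $v\mapsto v-\lambda\varsigma$ if $\varsigma\ne0$, and $v\mapsto0$ otherwise. The resulting iterates are real analytic on all of $\cZ$, satisfy \eqref{eq:solve}, and equal the true iterates on the cell. From now on, iterates are these analytic functions.

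A \emph{slot} is a pair $(l,t)$ with $0\le t<T$. Put $\br_{l,t}=\by_l-\bX_l\bb_t^{(l)}$. The \emph{arguments} of the slot are the functions $u=(\be_i-\be_j)^\top\br_{l,t}$, $i<j$, and its \emph{values} are the functions $\psi(u)$. By \eqref{eq:grad} and \eqref{eq:admm}, each iterate is an affine function of the values of earlier rounds, with coefficients that are polynomials in the data. The coordinates of a centered vector are its first $n-1$ entries.

\begin{lemma}\label{le:ind}
For every pattern, the following statements hold.
\begin{enumerate}[(a)]
\item If $\sum\bv_{l,t}^\top\br_{l,t}$ is constant, where the sum is over slots and $\bv_{l,t}\in\HH$, then all $\bv_{l,t}$ vanish. In particular, the arguments are nonconstant and distinct up to sign.
\item The data coordinates and all the values are algebraically independent over $\RR$.
\item For each $l$ and $1\le t\le T$, take the nonzero entries of $\bb_t^{(l)}$ if $|\cA_t^{(l)}|\le n-1$, and the coordinates of $\br_{l,t}$ otherwise. Together with the data coordinates, these functions are algebraically independent over $\RR$.
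\end{enumerate}
\end{lemma}

\begin{proof}
We prove (a) and (b) for the slots up to round $t$, by induction on $t$. Statement (a) is clear for $t=0$. For each $t$, (a) implies (b) by Theorem \ref{th:ax}, applied with the data coordinates as the $z_i$ and the partial derivatives as $\Delta$. Here we use that the arguments are polynomials in the data and the values.

Assume (a) and (b) up to round $t-1$, and write $\cA=\cA_t^{(l)}$. Among the iterates up to round $t$, the values of the slot $(l,t-1)$ occur only in $\bb_t^{(l)}$. Up to a nonzero real factor, the value of the pair $(i,j)$ has the coefficient
\[
\bX_{l,\cA}^\top(\be_i-\be_j)\ \text{ in }\ \bb^{(l)}_{t,\cA},\qquad
\bX_{l,\cA}\bX_{l,\cA}^\top(\be_i-\be_j)\ \text{ in }\ \br_{l,t}.
\]
A relation as in (a) therefore forces $\|\bX_{l,\cA}^\top\bv_{l,t}\|_2^2=0$ identically. Since $\cA$ is nonempty, $\bv_{l,t}=\mathbf 0$. This completes the induction.

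The first family of coefficients has rank $|\cA|$ if $|\cA|\le n-1$, and the second has rank $n-1$ otherwise. By (b), the functions chosen in (c) for round $t$ are thus algebraically independent over the field generated by the data and the values of the rounds before $t-1$. That field contains all the functions chosen for earlier rounds.
\end{proof}

\subsection{Comparison of two runs}

Fix an observed set $\mathcal O$ and two patterns that agree on $\mathcal O$. Primes refer to the second run. The pairs $(\bZ,\bZ')$ whose iterates agree on $\mathcal O$ form a real analytic set. Every real analytic set is a countable union of analytic submanifolds \citep{bierstone1988}, and hence of analytic images of open balls. If the map from one of these balls to $\bZ$, or to $\bZ'$, has rank less than $\dim\cZ$ everywhere, then its image is null by Sard's theorem. We remove all these images, for all pairs of patterns. This is the null set in Theorems \ref{th:one} and \ref{th:all}(a).

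It remains to prove the conclusions as identities on a ball on which both maps have full rank somewhere. Fix such a ball, and let $\cF$ be the fraction field of its ring of real analytic functions. Both maps have images with nonempty interior, so Lemma \ref{le:ind} holds in $\cF$ for each run. Let $F'\subseteq\cF$ be generated over $\RR$ by the data and the values of the second run. It contains all the iterates, residuals and gradients of that run.

Call an argument of the first run \emph{shared} if it equals an argument of the second run up to sign. The value of a shared argument lies in $F'$.

\begin{lemma}\label{le:key}
Every set $\cP$ of unshared arguments satisfies $\td_{F'}(u,\psi(u):u\in\cP)\ge|\cP|$.
\end{lemma}

\begin{proof}
Let $K'$ be the number of arguments of the second run. Apply Theorem \ref{th:ax} to these arguments and those in $\cP$, with the coordinates of $\bZ'$ as the $z_i$ and the partial derivatives on the ball as $\Delta$. The field so generated has transcendence degree at least $K'+|\cP|+\dim\cZ$ over $\RR$. That of $F'$ is $K'+\dim\cZ$.
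\end{proof}

Call a slot $(l,t)$ \emph{locked} if $\br_{l,t}=\bR\,\br'_{\sigma(l,t)}$ for some $\bR\in\Gamma$ and some slot $\sigma(l,t)$ of the second run. By Lemma \ref{le:ind}(a), $\bR$ and $\sigma(l,t)$ are unique, and $\sigma$ is injective.

\begin{lemma}\label{le:lock}
If $(l,t)$ is not locked and $|\mathcal B|\le n-3$, then the vectors $\bX_{l,\mathcal B}^\top(\be_i-\be_j)$, taken over the pairs whose arguments in this slot are unshared, have rank $|\mathcal B|$.
\end{lemma}

\begin{proof}
Consider the graph on $\{1,\dots,n\}$ formed by the unshared pairs. If it has at most three components, it contains a forest with $n-3$ edges. The covariate differences along a forest are algebraically independent, which gives the stated rank. Suppose that it has at least four components. We show that the slot is locked.

Call $(\be_a-\be_b)^\top\br'_\kappa$, where $\kappa$ is a slot and $a\ne b$, a \emph{root} with head $(\kappa,a)$ and tail $(\kappa,b)$. By Lemma \ref{le:ind}(a), two roots whose difference is a root have the same head or the same tail, and not both. Consequently, three roots whose pairwise differences are roots have a common head or a common tail.

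Write $\br=\br_{l,t}$. The difference $r_i-r_j$ is a root whenever $i$ and $j$ lie in different components. Take $i_1,\dots,i_4$ in four different components. After changing the sign of $\br$ if necessary, the three roots $r_{i_k}-r_{i_1}$ have a common tail. So there are a slot $\kappa$ and an element $c\in\cF$ such that
\begin{equation}\label{eq:match}
r_i=r'_{\kappa,a(i)}+c
\end{equation}
for these four indices. Any other index $i$ lies outside the components of three of them, say $j_1,j_2,j_3$. The roots $r_{j_2}-r_{j_1}$ and $r_{j_3}-r_{j_1}$ have the tail $(\kappa,a(j_1))$ and different heads. Hence $r_i-r_{j_1}$ has the same tail, and \eqref{eq:match} holds for $i$ too. The entries of $\br$ are distinct, so $a(\cdot)$ is a permutation. Centering gives $c=0$.
\end{proof}

\begin{lemma}\label{le:circ}
Let $l\in\mathcal O$. Let $\cC$ be a set of rounds $t$ such that $(l,t)$ is locked and $|\cA_t^{(l)}|\le n-1$. Suppose that the vectors $\mathbf b_t=(1,-\bb_t^{(l)\top})^\top$, $t\in\cC$, form a minimal linearly dependent family over $\cF$. Put $\mathcal B=\bigcup_{t\in\cC}\cA_t^{(l)}$. Then $\sigma(l,t)=(l,t)$ for all $t\in\cC$, these slots have the same matrix $\bR$, and $\bZ_{l,\mathcal B}=\bR\bZ'_{l,\mathcal B}$.
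\end{lemma}

\begin{proof}
The iterates $\bb_t=\bb_t^{(l)}$, $t\in\cC$, belong to both runs. Their nonzero entries are algebraically independent by Lemma \ref{le:ind}(c). In particular they are distinct, so $|\cC|\ge3$. Regard the $\mathbf b_t$ as vectors indexed by $\{0\}\cup\mathcal B$.

These vectors span the whole space. Otherwise some $\mathbf q$ with $q_j\ne0$, for some $j\in\mathcal B$, is orthogonal to all of them. Choose $t\in\cC$ with $j\in\cA_t^{(l)}$. The other vectors have the same span as the full family. We may therefore choose $\mathbf q$, still with $q_j\neq0$, over the field that their entries generate. Then $\mathbf q^\top\mathbf b_t=0$ contradicts algebraic independence.

Thus the relation $\sum_{t\in\cC}\alpha_t\mathbf b_t=\mathbf 0$ holds with signed maximal minors $\alpha_t$, all of them nonzero. We claim that
\begin{equation}\label{eq:alpha}
\sum_{t\in\cC}c_t\alpha_t=0\ \text{ with }c_t\in\RR\quad\Longrightarrow\quad\text{all }c_t\text{ are equal}.
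\end{equation}
The hypothesis is a polynomial identity in the nonzero entries of the $\bb_t$. Give them real values at which no $\alpha_t$ vanishes. Let $\boldsymbol\gamma$ be a real vector close to $\boldsymbol\alpha$ with $\sum_t\gamma_t=0$. Replacing $\bb_t$ by $(\alpha_t/\gamma_t)\bb_t$ preserves the rank and changes the relation to $\boldsymbol\gamma$. Hence $\sum_tc_t\gamma_t=0$ for all such $\boldsymbol\gamma$, which proves \eqref{eq:alpha}.

Write $\sigma(l,t)=(k_t,\bar t)$, with the matrix $\bR_t$. Since $\br_{l,t}=\bZ_{l,\mathcal B}\mathbf b_t$, we have
\[
\sum_{t\in\cC}\alpha_t\bR_t\br'_{k_t,\bar t}=\mathbf 0 .
\]
Apply Lemma \ref{le:ind}(c) to the second run. None of the slots $(k_t,\bar t)$ has a support of size at least $n$, since its residual would be algebraically independent of everything else in this equation. So the data $\bZ'$ are algebraically independent over the iterates that occur. The coefficient of $\by'_k$ gives $\sum_t\alpha_t1\{k_t=k\}\bR_t=\mathbf 0$ on $\HH$. By \eqref{eq:alpha}, $k_t=k$ and $\bR_t=\bR$ do not depend on $t$. The coefficient of $\bX'_k$ now gives
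\[
\sum_{t\in\cC}\alpha_t\bb'^{(k)}_{\bar t}=\mathbf 0 .
\]
By algebraic independence again, each $(k,\bar t)$ with $\bar t\ne0$ lies in $\{l\}\times\cC$. Therefore $k=l$, the injection $t\mapsto\bar t$ maps $\cC$ into $\cC\cup\{0\}$, and $\sum_t\alpha_t\mathbf b_{\bar t}=\mathbf 0$.

Suppose that the image omits some $t^*\in\cC$. Then $0\notin\cC$, and the image is $\{0\}\cup\cC\setminus\{t^*\}$. The relation among these vectors is unique up to scale. So the ratios of the $\alpha_t$ lie in the field generated by the $\bb_t$, $t\in\cC\setminus\{t^*\}$. Then so does $\bb_{t^*}$, a contradiction.

Hence $t\mapsto\bar t$ permutes $\cC$, and $\alpha_t=c\,\alpha_{\bar t}$ for all $t$, with $c$ a root of unity in $\cF$. Thus $c=\pm1$. Since $|\cC|\ge3$, \eqref{eq:alpha} forces $\bar t=t$. Finally, $\bZ_{l,\mathcal B}-\bR\bZ'_{l,\mathcal B}$ annihilates the spanning vectors $\mathbf b_t$, so it is zero.
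\end{proof}

\subsection{Proof of Theorem \ref{th:one}}

Take $\mathcal O=\{l\}\cup\cN(l)$ and two patterns that satisfy the hypotheses. Let $\mathcal D$ be the set of rounds $t_0\le t<T$ for which $(l,t)$ is locked, and let $v$ be the rank of the vectors $\mathbf b_t$, $t\in\mathcal D$. For these rounds, both $\mathbf b_t$ and $\bZ_{l,\cU}\mathbf b_t=\br_{l,t}$ have entries in $F'$. Therefore
\[
\td_{F'}(\bZ_{l,\cU})\le(n-1)(|\cU|+1-v).
\]
Let $\cP$ be the set of unshared arguments of the slots $(l,t)$, $t_0\le t<T$. They lie in $F'(\bZ_{l,\cU})$. By \eqref{eq:solve}, the entries of $\bg_t^{(l)}$ in $\cA_{t+1}^{(l)}$ lie in $F'$. By \eqref{eq:grad} and Lemma \ref{le:lock}, the unshared values of a round $t\notin\mathcal D$ thus satisfy $|\cA_{t+1}^{(l)}|$ independent linear equations over $F'(\bZ_{l,\cU})$. Lemma \ref{le:key} gives
\[
|\cP|\le(n-1)(|\cU|+1-v)+|\cP|-\sum_{t_0\le t<T,\ t\notin\mathcal D}|\cA_{t+1}^{(l)}| .
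\]
Together with \eqref{eq:count}, this yields
\[
(n-1)v<\sum_{t\in\mathcal D}|\cA_{t+1}^{(l)}|\le(n-1)|\mathcal D| .
\]
So the vectors $\mathbf b_t$, $t\in\mathcal D$, are dependent. Apply Lemma \ref{le:circ} to a minimal dependent subfamily. It contains a round $t\ge1$, so $\mathcal B\supseteq\cS$ and $\bZ_{l,\cS}=\bR\bZ'_{l,\cS}$. \qed

\subsection{Proof of Theorem \ref{th:none}}

Fix a pattern with $\cA_t^{(l)}=\cS$ for $1\le t\le T$, and put $r=(n-1)(s+1)$. In this proof, $\cF$ is the fraction field of the analytic functions on $\cZ$. Let $\Delta$ consist of the $\cF$-linear combinations of the $r$ partial derivatives with respect to $\bZ_{l,\cS}$ that annihilate $\bb_1^{(l)},\dots,\bb_T^{(l)}$. Its dimension is at least $r-Ts\ge1$. The iterates of the other nodes are analytic functions of their own data and of these iterates. So the field of constants $\KK$ contains all the iterates. By \eqref{eq:solve}, it also contains $\bg^{(l)}_{t,\cS}$ for $t<T$.

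Let $k$ be the number of rounds $0\le t<T$ for which $\br_{l,t}$ has entries in $\KK$. Any $s+1$ or fewer of the vectors $\mathbf b_t$ are linearly independent by Lemma \ref{le:ind}(c). If $k\ge s+1$, then $\bZ_{l,\cS}$ has entries in $\KK$, which contradicts $\Delta\ne\{0\}$. Hence $k\le s$ and
\[
\vartheta:=\td_{\KK}(\bZ_{l,\cS})\le r-k(n-1).
\]
In each of the other $T-k$ rounds, the pairs whose arguments lie in $\KK$ form a disconnected graph. The remaining pairs therefore form a connected graph, and their values satisfy $s$ independent linear equations over $\KK(\bZ_{l,\cS})$. Let $K$ be the number of arguments of node $l$ outside $\KK$. Theorem \ref{th:ax} gives
\[
K+r-Ts\le\vartheta+K-(T-k)s,
\]
that is, $\vartheta\ge r-ks$. Since $s<n-1$, we obtain $k=0$ and $\vartheta=r$.

Thus no nonconstant polynomial $\chi$ in $\bZ_{l,\cS}$ lies in $\KK$. Clearing denominators, we find an analytic vector field $\partial\in\Delta$ with $\partial\chi\ne0$ outside a closed null set. Cover the complement of that set by countably many flow boxes of $\partial$. Along a flow line in a box, all iterates and all data other than $\bZ_{l,\cS}$ are constant, while $\chi$ is strictly monotone. A subset of the cell on which $\chi$ is a function of these observations meets each such line at most once. It is null by Fubini's theorem. There are finitely many cells, so the theorem follows. \qed

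\subsection{Proof of Theorem \ref{th:all}}

For the patterns in question, the iterates involve only the columns in $\cS$. We restrict all matrices and vectors to these columns and drop $\cS$ from the notation.

For (b), the $Ts$ observed functions depend on more than $Ts$ variables. Hence a nonzero analytic vector field in these variables annihilates them. The equivalence classes in (a) are finite. So a set on which they are determined meets each flow line of a flow box in finitely many points, after removal of a null set. It is null, as in the preceding proof.

For (a), take $\mathcal O=\{o\}$ and compare two runs as in Section A.3.

\medskip\noindent\emph{Step 1: most slots are locked.}
Let $\delta_l$ be the distance from $l$ to $o$. For $0\le q<T$, call the set of slots with $t+\delta_l=q$ the $q$th \emph{diagonal}. Let $\nu$ be the number of diagonals that contain an unlocked slot.

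The coefficient of a neighbor's iterate $\bb_t^{(k)}$ in $\bb_{t+1}^{(l)}$ is $3\tau\omega_l/2>0$. Hence $\bb_{q+1}^{(o)}$ is an affine function, with real coefficients, of the gradients on the diagonals $0,\dots,q$. Each gradient on the $q$th diagonal has a nonzero scalar coefficient, namely a sum of negative terms over shortest paths. The equations $\bb_{q+1}^{(o)}=\bb'^{(o)}_{q+1}$ therefore form a block triangular linear system over $F'(\bZ)$ for the unshared values. Its rank is at least $s\nu$ by Lemma \ref{le:lock}. These values generate all the arguments over $F'(\bZ)$. Lemma \ref{le:key}, applied to all unshared arguments, gives
\begin{equation}\label{eq:nu}
s\nu\le\td_{F'}(\bZ).
\end{equation}

Let $k_l$ be the minimum of $s+1$ and the number of locked slots of node $l$ on the diagonals. Adjoin to $F'$ the entries of the iterates of $k_l$ such slots. Over the resulting field, $\bZ_l$ satisfies $k_l(n-1)$ independent linear equations. Therefore
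\begin{equation}\label{eq:td}
\td_{F'}(\bZ)\le m(n-1)(s+1)-(n-1-s)\sum_lk_l .
\end{equation}
Suppose that $k_l\le s$ for some $l$, and take such a node closest to $o$. Then $\nu\ge T-\delta_l-k_l$ and $\sum_jk_j\ge k_l+\delta_l$. Since $n-1-s\ge s$, \eqref{eq:nu} and \eqref{eq:td} give $Ts\le m(n-1)(s+1)$, contrary to the hypothesis. So all $k_l$ equal $s+1$, and $\nu\le m(s+1)$.

Call a slot \emph{regular} if it is locked and its image under $\sigma$ is not in round $0$. At most $\nu+m\le m(s+2)$ diagonals contain a slot that is not regular. Call a round $t$, with $1\le t\le T-2-\delta_l$, \emph{good for $l$} if the diagonals $t+\delta_l-2,\dots,t+\delta_l+1$ contain only regular slots. At most $4m(s+2)$ rounds in this range are not good. Since $T\ge m(n-1)+1$ and $n\ge8(s+1)^2$, the number of good rounds is at least
\begin{equation}\label{eq:good}
m(n-4s-10)>8ms(s+1)>4m(s+2).
\end{equation}
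In particular, some two consecutive rounds are good for $l$, and node $l$ has at least $s+2$ regular slots.

\medskip\noindent\emph{Step 2: the nodes are matched up to affine maps.}
Let $\Lambda_l=\by_l+\bX_l\cF^s$, and define $\Lambda_l'$ likewise. For $\bR,\widetilde\bR\in\Gamma$,
\begin{equation}\label{eq:flat}
\bR\Lambda'_k=\widetilde\bR\Lambda'_j\quad\Longrightarrow\quad k=j\text{ and }\bR=\widetilde\bR .
\end{equation}
Indeed, $\bR\by_k'-\widetilde\bR\by_j'$ lies in the column space of $\bR\bX_k'$, and the responses are algebraically independent over the covariates. Unless the conclusion holds, that column space contains a nonzero real vector. This is impossible, because the coordinates of $\bX_k'$ are algebraically independent and $s<n-1$. The same implication holds for the first run.

Take a regular slot $(l,t)$, with $\br_{l,t}=\bR(\by_k'-\bX_k'\bb'^{(k)}_{\bar t})$. The flat $\Lambda_l$ is the affine hull of the residuals of $s+1$ other regular slots of node $l$. So it is defined over the field generated by $\bZ'$ and the iterates of their images. The entries of $\bb'^{(k)}_{\bar t}$ are algebraically independent over that field. Since $\br_{l,t}\in\Lambda_l$, we get $\bR\Lambda_k'\subseteq\Lambda_l$, and equality holds by dimension. By \eqref{eq:flat}, $k=\pi(l)$ and $\bR=\bR_l$ depend only on $l$, and $\pi$ is a permutation of the nodes.

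Replace $\bZ'_{\pi(l)}$ by $\bR_l\bZ'_{\pi(l)}$, which changes neither the iterates nor $F'$. There are now $\bM_l\in GL_s(\cF)$ and $\bc_l\in\cF^s$ with
\[
\bX'_{\pi(l)}=\bX_l\bM_l,\qquad \by'_{\pi(l)}=\by_l-\bX_l\bc_l .
\]
Write $\sigma(l,t)=(\pi(l),\sigma_l(t))$ for a regular slot. Equality of the residuals and \eqref{eq:grad} give
\begin{equation}\label{eq:sub}
\bb_t^{(l)}=\bM_l\bb'^{(\pi(l))}_{\sigma_l(t)}+\bc_l,\qquad
\bg_t^{(l)}=\bM_l^{-\top}\bg'^{(\pi(l))}_{\sigma_l(t)} .
\end{equation}
The vectors $\mathbf b_t$ of $s+2$ regular slots of node $o$ are dependent. Lemma \ref{le:circ} therefore shows that $\pi(o)=o$, $\bM_o=\mathbf I$ and $\bc_o=\mathbf 0$.

\medskip\noindent\emph{Step 3: the matrices $\bM_l$ equal the identity.}
Subtracting \eqref{eq:solve} for $t-1$ from \eqref{eq:solve} for $t$ gives
\begin{equation}\label{eq:diff}
\bg_t^{(l)}-\bg_{t-1}^{(l)}-\frac\tau2\sum_{k\in\cN(l)}\big(3\bb_t^{(k)}-\bb_{t-1}^{(k)}\big)+\sum_{j=-1}^{1}\mu_{l,j}\bb_{t+j}^{(l)}\ \in\ \RR^s,
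\end{equation}
with real $\mu_{l,j}$ whose sum is $\tau|\cN(l)|$. If $t$ is good for $l$, all the slots that occur here are regular. Substitute \eqref{eq:sub}, and expand the gradients of the second run by \eqref{eq:solve}. This gives a system $(\mathrm E_t)$ of $s$ affine relations among the entries of the iterates of the second run.

The coefficients of $(\mathrm E_t)$ lie in the field generated by all the $\bM_j$ and $\bc_j$. Its transcendence degree over $\RR$ is at most $ms(s+1)$, whereas the entries of the iterates are algebraically independent over $\RR$. Hence the linear parts of all these relations span a space of dimension at most $ms(s+1)$.

Fix $k\in\cN(l)$. For $t$ good for $l$, put $a=\sigma_l(t)$, $b=\sigma_l(t-1)$, $\tilde a=\sigma_k(t)$ and $\tilde b=\sigma_k(t-1)$. These \emph{marked} rounds lie in $\{1,\dots,T-1\}$. Let $\zeta_a(q)=\tau1\{q\le a\}+(\tau/2)1\{q=a\}$. For $q\ge1$, the matrix coefficient of $\bb'^{(\pi(k))}_q$ in $(\mathrm E_t)$ is
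\[
\mathbf H_t(q)=1\{\pi(k)\in\cN(\pi(l))\}\,\big(\zeta_a(q)-\zeta_b(q)\big)\bM_l^{-\top}
-\frac\tau2\big(3\cdot1\{q=\tilde a\}-1\{q=\tilde b\}\big)\bM_k .
\]
If $\mathbf H_t$ is not identically zero, let $q_t$ be the last $q$ with $\mathbf H_t(q)\ne\mathbf 0$. Then $q_t$ or $q_t+1$ is marked. An integer is marked for at most four rounds $t$, so at most eight rounds have the same $q_t$. Different values of $q_t$ yield linearly independent relations. Hence $\mathbf H_t\not\equiv\mathbf 0$ for at most $8ms(s+1)$ good rounds. By \eqref{eq:good}, $\mathbf H_t\equiv\mathbf 0$ for some good $t$.

Whenever $\mathbf H_t\equiv\mathbf 0$, the nodes $\pi(k)$ and $\pi(l)$ are adjacent. Moreover $|a-b|=1$, because $\zeta_a-\zeta_b$ has $|a-b|+1$ nonzero entries. Summing over $q$ and then comparing entries gives
\begin{equation}\label{eq:sign}
\bM_k=(a-b)\bM_l^{-\top},\qquad \tilde a=\max(a,b),\qquad\tilde b=\min(a,b).
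\end{equation}
This applies to every edge. Thus $\pi$ is an automorphism and, by connectedness, every $\bM_l$ is $\pm\mathbf I$. The system $(\mathrm E_t)$ now reads
\begin{equation}\label{eq:ell}
\ell_t+\tau\sum_{k\in\cN(l)}(\bc_l-\bc_k)\in\RR^s,
\end{equation}
where $\ell_t$ is a vector of real linear forms in the entries of the second run's iterates. By algebraic independence, $\ell_t$ is the same for all rounds good for $l$. So $\mathbf H_t\equiv\mathbf 0$, and \eqref{eq:sign} holds, for all of them.

Suppose that $\bM_k=-\bM_l$ on an edge, and let $t$ and $t+1$ be good for $l$. Then \eqref{eq:sign} gives both $\sigma_k(t)=\sigma_l(t-1)$ and $\sigma_k(t)=\sigma_l(t+1)$. This contradicts the injectivity of $\sigma$. Hence $\bM_l=\mathbf I$ for all $l$, and $a=b+1$ in every good round.

\medskip\noindent\emph{Step 4: the shifts $\bc_l$ vanish.}
The forms $\ell_t$ now involve only the node $\pi(l)$, in the rounds $\sigma_l(t)-1$, $\sigma_l(t)$, $\sigma_l(t)+1$ and $\sigma_l(t+1)$. No round is in this list for more than four values of $t$. Since $\ell_t$ does not depend on $t$, it vanishes. By \eqref{eq:ell}, the graph Laplacian maps $(\bc_1,\dots,\bc_m)$ to a real array. As $\bc_o=\mathbf 0$ and the graph is connected, all the $\bc_l$ are real.

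Thus $\bZ$ has entries in $F'$, and \eqref{eq:nu} gives $\nu=0$. In particular, the slot $(l,0)$ is locked. Its residual $\by_l=\by'_{\pi(l)}+\bX'_{\pi(l)}\bc_l$ has entries in $\RR(\bZ')$. By Lemma \ref{le:ind}(c), $\sigma(l,0)$ must be in round $0$. So $\by'_{\pi(l)}+\bX'_{\pi(l)}\bc_l=\bR\by'_k$ for some $\bR$ and $k$, which forces $\bc_l=\mathbf 0$. Undoing the replacement made in Step 2, we obtain $\bZ_l=\bR_l\bZ'_{\pi(l)}$ for every $l$. \qed

\end{document}
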